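# Trust Region Algorithms in Hilbert Space with Unbounded Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Carter proved that a trust region algorithm in Hilbert space drives the gradient to zero if the relative gradient error stays below a suitable constant less than one. When only the component of the error along the computed gradient is restricted, his theory gives no conclusion about the true gradients. We keep this weaker condition and determine how large the relative error $\kappa_j$ of the $j$th gradient evaluation may be, for objectives that are bounded below and have a Lipschitz gradient.

Under Carter's assumptions on steps and function values, convergence of the true gradients to zero is guaranteed exactly when $\{\kappa_j\}$ is bounded. With bounded model Hessians, steps as good as the Cauchy step, and bounded radius reductions, convergence of a subsequence is guaranteed exactly when an explicit series diverges. For nondecreasing $\kappa_j$ this series is $\sum(1+\kappa_j)^{-3}$. The accompanying rate is sharp. Two safeguards replace the series by $\sum(1+\kappa_j)^{-2}$ for arbitrary $\kappa_j$. In infinite dimensions no deterministic method improves on the order of the resulting rate, even with exact function values.

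## 1 Introduction

When an objective function comes from a simulation, its gradient is often available only on a coarse mesh or in a reduced basis. Ideally the computed gradient is then an orthogonal projection of the true one. The part that is missed may be many times larger than the part that is captured, and this ratio may grow as the optimization proceeds. We ask how much error of this kind a trust region algorithm can tolerate.

Carter [6] considered two conditions on the error $e_k$ in a computed gradient $g_k$. From the weak condition $\langle e_k,g_k\rangle\le\xi_g\|g_k\|^2$, which every orthogonal projection satisfies, he obtained $\liminf\|g_k\|=0$. To reach $\nabla f(x_k)\to0$ he required $\|e_k\|\le\xi_g\|g_k\|$ with $\xi_g<1$.

We combine the weak condition with an arbitrary bound $\kappa_j$ on the relative error of the $j$th gradient evaluation. Carter's strong conclusion then holds for every bounded sequence $\{\kappa_j\}$ and can fail for every unbounded one. Under standard additional assumptions on the models, steps and radii, a subsequence of true gradients still tends to zero when $\kappa_j$ grows like $j^{1/3}$. No larger exponent is admissible, even for Newton's model of a convex quadratic in two variables. A safeguarded algorithm tolerates growth like $j^{1/2}$. For every error sequence, its worst-case rate has the best order available to deterministic methods in infinite dimensions.

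**Synopsis.** Section 2 states the algorithm and the error conditions and compares them with earlier work. Section 3 proves the convergence results, and Section 4 shows that they are sharp. Section 5 treats the safeguarded algorithm and the lower bound for deterministic methods. Section 6 is a summary.

## 2 Preliminaries

Let $H$ be a real Hilbert space. The problem is

$$\text{minimize } f(x),\qquad x\in H. \tag{1}$$

Let $\Omega$ be an open convex set containing the iterates and the trial points. (The latter requirement is implicit in [6, Lemma 3.1].) Our assumptions are:

**A.1** $f$ is Fréchet differentiable on $\Omega$.

**A.2** $F=f(x_0)-\inf f$ is finite.

**A.3** $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

At the iterate $x_k$ we have an approximate gradient $g_k$ and a self-adjoint operator $B_k$. The predicted and actual reductions for a step $s$ are

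$$\mathrm{pred}_k(s)=-\langle g_k,s\rangle-\tfrac12\langle B_ks,s\rangle,\qquad \mathrm{ared}_k(s)=f(x_k)-f(x_k+s). \tag{2}$$

The algorithm sees only a computed reduction $\mathrm{cred}_k(s)$. For every trial step we require

$$|\mathrm{ared}_k(s)-\mathrm{cred}_k(s)|\le\min\{\xi_{f,1}\,\mathrm{pred}_k(s),\ \xi_{f,2}\,|\mathrm{cred}_k(s)|\}, \tag{3}$$

where $0\le\xi_{f,1}\le\infty$ and $0\le\xi_{f,2}<1$. We write $\rho_k(s)=\mathrm{cred}_k(s)/\mathrm{pred}_k(s)$. The gradient error $e_k=g_k-\nabla f(x_k)$ must satisfy

$$\langle e_k,g_k\rangle\le\xi_g\|g_k\|^2,\qquad 0\le\xi_g<1. \tag{4}$$

The following algorithm is that of [6], with a wider range of error constants.

**Algorithm 1.** Choose $x_0$, $\Delta_0>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Choose error constants for which

$$m:=1-\xi_g-\bar\eta>0,\qquad\text{where }\ \bar\eta=\eta_2+\min\{\xi_{f,1},\eta_2\xi_{f,2}\}. \tag{5}$$

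For $k=0,1,\dots$ do:

(a) Find a step $s_k$ that approximately maximizes $\mathrm{pred}_k(s)$ subject to $\|s\|\le\Delta_k$.

(b) Compute $\rho_k=\rho_k(s_k)$.

(c) Take $\Delta_{k+1}$ in $(0,\gamma_1\Delta_k]$ if $\rho_k<\eta_1$, in $(0,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\ge\eta_2$.

(d) If $\rho_k\ge\eta_1$, call the iteration *successful*, set $x_{k+1}=x_k+s_k$, and obtain $g_{k+1}$ and $B_{k+1}$. Otherwise keep $x_k$, $g_k$ and $B_k$.

The algorithm stops if $g_k=0$. Our convergence statements concern runs in which this does not happen.

A *stage* consists of the iterations that share one gradient evaluation, so it ends at its first successful iteration. In stage $j=0,1,\dots$ we denote the iterate, the computed gradient and its error by $y_j$, $\hat g_j$ and $\hat e_j$. The radius and step at the successful iteration are $R_j$ and $\hat s_j$. Our second gradient condition is

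$$\|\hat e_j\|\le\kappa_j\|\hat g_j\|, \tag{6}$$

where the numbers $\kappa_j\in[0,\infty)$ are arbitrary and need not be known to the algorithm. Put $w_j=1/(1+\kappa_j)$. Conditions (4) and (6) give, respectively,

$$(1-\xi_g)\|g_k\|\le\|\nabla f(x_k)\|,\qquad \|\hat g_j\|\ge w_j\|\nabla f(y_j)\|. \tag{7}$$

In particular, under (6) the algorithm can stop only at a stationary point.

We call $g_k$ a *Galerkin gradient* if it is the orthogonal projection of $\nabla f(x_k)$ on a closed subspace. Then (4) holds with $\xi_g=0$, and $\|e_k\|/\|g_k\|$ is the tangent of the angle between $g_k$ and $\nabla f(x_k)$.

Some comments will relate these conditions to the literature.

1. Theorems 3.3 and 3.4 of [6] assume $\xi_g+\xi_{f,1}<1-\eta_2$, and the second also assumes $\kappa_j\le\xi_g$. The case of exact function values is treated in [7]. Condition (5) is weaker. For the values $\eta_2=0.1$, $\xi_{f,1}=0.3$, $\xi_{f,2}=0.99$ suggested in [6], the limit on $\xi_g$ rises from $0.6$ to $0.801$. It remains $0.801$ if $\xi_{f,1}=\infty$.

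2. A second line of work ties the gradient error to the radius. It includes Toint [17], Heinkenschloss and Vicente [11], Kouri et al. [12], Baraldi and Kouri [2], and Garreis and Ulbrich [10]. A typical condition is $\|e_k\|\le K\min\{\|g_k\|,\Delta_k\}$, and [10] allows general moduli in place of linear bounds. The constant $K$ is arbitrary, but the whole error must vanish with $\Delta_k$, so a rejected step may force a new gradient evaluation. Several of these papers treat constraints or nonsmooth terms, which we do not.

3. The survey [3] includes trust region complexity results for a fixed error level below one, measured relative to $\|\nabla f\|$. Such a relative bound keeps $\kappa_j$ bounded. Separate control of the parallel and orthogonal errors, with fixed constants, appears in the sampling method of [4]. Subspace trust region methods such as [8] confine the step to the subspace in which the gradient is known, whereas Algorithm 1 does not.

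4. Divergent series conditions are classical for the search angles of line search methods (Zoutendijk [19]) and for growing $\|B_k\|$ (Powell [16], Toint [17]). We know of no earlier exact criterion for unbounded relative gradient errors in Algorithm 1.

## 3 Convergence Results

We begin with the step assumptions of [6]. Let
$$\delta_k(s)=\Big\|\frac{s}{\|s\|}+\frac{g_k}{\|g_k\|}\Big\|.$$
For constants $c_1\in(0,1]$, $c_2>0$, $c_3\ge1$ and $c_4\ge0$, the assumptions are

$$\mathrm{pred}_k(s_k)\ge\tfrac12c_1\|g_k\|\min\{\Delta_k,\|g_k\|/c_2\},\qquad\|s_k\|\le c_3\Delta_k, \tag{8}$$

$$\{\liminf\|g_k\|>0\text{ and }\Delta_k\to0\}\ \Longrightarrow\ \delta_k(s_k)\to0, \tag{9}$$

$$\langle B_ks,s\rangle\ge-c_4\|s\|^2\quad\text{for all }s\in H. \tag{10}$$

Set $c_0=\frac12c_1\eta_1(1-\xi_{f,2})$.

**Lemma 3.1.** Assume A.1, A.3, (3)–(5) and (10). A trial step $s$ with $\mathrm{pred}_k(s)>0$ has $\rho_k(s)\ge\eta_2$ whenever

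$$(\|g_k\|+\|e_k\|)\,\delta_k(s)+\tfrac12(L+c_4)\|s\|\le m\|g_k\|. \tag{11}$$

If (8) holds, every successful iteration satisfies

$$f(x_k)-f(x_{k+1})\ge c_0\|g_k\|\min\{\Delta_k,\|g_k\|/c_2\}. \tag{12}$$

**Proof.** We omit the index $k$. Since $\xi_{f,2}<1$, condition (3) forces ared and cred to have the same sign. When they are positive,
$$(1-\xi_{f,2})\,\mathrm{cred}\le\mathrm{ared}\le(1+\xi_{f,2})\,\mathrm{cred}.$$
The left inequality and (8) give (12). The right inequality, together with $\mathrm{cred}\ge\mathrm{ared}-\xi_{f,1}\mathrm{pred}$, shows that $\mathrm{ared}\ge\bar\eta\,\mathrm{pred}$ implies $\rho\ge\eta_2$.

Let $v=\nabla f(x)-\bar\eta g=(1-\bar\eta)g-e$. Then $\|v\|\le\|g\|+\|e\|$, and (4) gives $\langle v,g\rangle\ge m\|g\|^2$. By A.3 and (10),

$$\begin{aligned}\mathrm{ared}-\bar\eta\,\mathrm{pred}&\ge-\langle v,s\rangle-\tfrac12(L+c_4)\|s\|^2\\&\ge\|s\|\Big(m\|g\|-\|v\|\,\delta(s)-\tfrac12(L+c_4)\|s\|\Big).\end{aligned}$$

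This is nonnegative under (11). □

The first theorem strengthens the convergence results of [6] under the same assumptions on the steps.

**Theorem 3.2.** Let $f$ satisfy A.1–A.3, and let Algorithm 1 be run under (3)–(5) and (8)–(10). Then:

(a) $\liminf\|g_k\|=0$.

(b) $\lim\|g_k\|=\lim\|\nabla f(x_k)\|=0$ if and only if $e_k\to0$ along every subsequence on which $g_k\to0$.

In particular, both limits are zero if (6) holds with any bounded sequence $\{\kappa_j\}$.

**Proof.** Let $K_s$ be the set of successful iterations. By (12) and A.2, for each $\varepsilon>0$,

$$\sum_{k\in K_s,\ \|g_k\|\ge\varepsilon}\Delta_k<\infty. \tag{13}$$

(a) If the claim fails, then $\|g_k\|\ge\varepsilon>0$ for all $k$. The radius rule gives
$$(1-\gamma_1)\sum_k\Delta_k\le\Delta_0+\gamma_2\sum_{k\in K_s}\Delta_k<\infty .$$
Hence $\Delta_k\to0$ and $\{x_k\}$ is bounded. By A.3 and the first inequality of (7), $\{g_k\}$ and $\{e_k\}$ are bounded. Now (8) and (9) show that $s_k$ satisfies (11) for all large $k$. The radii are therefore eventually nondecreasing, a contradiction.

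(b) Necessity is immediate. For sufficiency we adapt the classical path length argument [14, Theorem 4.6]. Part (a) and the hypothesis give $\liminf\|\nabla f(x_k)\|=0$.

Fix $\varepsilon>0$ and let $K=\{k:\|\nabla f(x_k)\|\ge\varepsilon\}$. The hypothesis implies that $\|g_k\|$ is bounded away from zero on $K$. Thus $\sum_{k\in K}\|x_{k+1}-x_k\|<\infty$ by (8) and (13). Following the iterates from $x_n$ to the first index $l\ge n$ outside $K$, we find
$$\|\nabla f(x_n)\|\le\varepsilon+L\sum_{k\in K,\ k\ge n}\|x_{k+1}-x_k\|.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\nabla f(x_n)\to0$. Finally $g_n\to0$ by (7). □

To handle unbounded $\kappa_j$ we need quantitative control of the steps and radii. We replace (9) and (10) by

$$\|B_k\|\le\beta,\qquad \mathrm{pred}_k(s_k)\ge\mathrm{pred}_k\big(-\|s_k\|\,g_k/\|g_k\|\big), \tag{14}$$

with $\beta>0$. The *Cauchy step* maximizes $\mathrm{pred}_k$ along $-g_k$ within the trust region. When $\|B_k\|\le\beta$ it satisfies (8) with $c_1=c_3=1$ and $c_2=\beta$ [14, Lemma 4.3]. Any step in the region that is at least as good then satisfies both (8) and (14). This covers exact, dogleg and truncated conjugate gradient steps.

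We also assume, for some $\gamma_0\in(0,\gamma_1]$ and $\gamma\in[1,\gamma_2]$,

$$\Delta_{k+1}\ge\gamma_0\Delta_k\ \text{ for all }k,\qquad \Delta_{k+1}\ge\gamma\Delta_k\ \text{ if }\rho_k\ge\eta_2. \tag{15}$$

For $\gamma=1$ the second requirement is already part of Algorithm 1.

**Lemma 3.3.** Assume A.1, A.3, (3)–(5), (8) and (14). Then $\delta_k(s_k)\le2\beta\|s_k\|/\|g_k\|$, so (9) holds, and (10) holds with $c_4=\beta$. Moreover $\rho_k\ge\eta_2$ whenever

$$\Delta_k\le\frac{\tau\|g_k\|^2}{\|g_k\|+\|e_k\|},\qquad\text{where }\ \tau=\frac{2m}{c_3(L+5\beta)}. \tag{16}$$

In particular, every stage is finite.

**Proof.** Write $s=s_k$, $\delta=\delta_k(s)$ and $\bar s=-\|s\|g_k/\|g_k\|$, so that $\|s-\bar s\|=\delta\|s\|$. By (14),
$$\tfrac12\|g_k\|\,\|s\|\,\delta^2=\langle g_k,s-\bar s\rangle\le\tfrac12\langle B_k(\bar s+s),\bar s-s\rangle\le\beta\|s\|^2\delta .$$
This proves the bound on $\delta$. The left side of (11) is therefore at most
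$$\tfrac12(L+5\beta)\big(1+\|e_k\|/\|g_k\|\big)\|s\|,$$
so (16) implies (11). Within a stage the right side of (16) is constant, while each failure reduces the radius by at least the factor $\gamma_1$. □

Define

$$D_j=\min_{0\le i\le j}\gamma^{\,j-i}w_i^2,\qquad S_N=\sum_{j<N}w_jD_j,\qquad \varepsilon_N=\min_{j<N}\|\nabla f(y_j)\|. \tag{17}$$

The number $D_j$ measures how far the radius can have been depressed by the errors up to stage $j$. If $\{\kappa_j\}$ is nondecreasing, then $D_j=w_j^2$ and $S_N=\sum_{j<N}(1+\kappa_j)^{-3}$.

**Theorem 3.4.** Let $f$ satisfy A.1–A.3, and let Algorithm 1 be run under (3)–(5), (8), (14) and (15).

(a) If (6) holds, then with $\tau_1=\min\{\gamma_0\tau/\gamma,\,1/c_2\}$ we have, for every $N\ge1$,

$$\varepsilon_N\min\{\Delta_0,\tau_1\varepsilon_N\}\le\frac{F}{c_0S_N}. \tag{18}$$

Hence $S_\infty=\infty$ implies $\liminf\|\nabla f(x_k)\|=0$ and $\varepsilon_N=O(S_N^{-1/2})$.

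(b) Suppose instead that $\|\nabla f(x_k)\|\le G$ for all $k$, as holds with $G=\sqrt{2LF}$ when $\Omega=H$. Then $\|g_k\|<\varepsilon$ occurs within $O(\varepsilon^{-3})$ iterations as $\varepsilon\to0$.

**Proof.** Let $t_j$ be the threshold in (16) during stage $j$. A failure in that stage requires a radius larger than $t_j$. Hence $R_j$ either equals the first radius of the stage or exceeds $\gamma_0t_j$. The next stage starts with radius at least $\gamma R_j$ if $R_j\le t_j$, and at least $\gamma_0t_j$ otherwise. Thus

$$R_0\ge\min\{\Delta_0,\gamma_0t_0\},\qquad R_{j+1}\ge\min\{\gamma R_j,\ \gamma_0t_j,\ \gamma_0t_{j+1}\}. \tag{19}$$

(a) Let $r=\min\{\Delta_0,\tau_1\varepsilon_N\}$. For $j<N$, (6) and (7) give $t_j\ge\tau w_j^2\varepsilon_N$, and so $\gamma_0t_j\ge\gamma rw_j^2$. Also
$$D_0=w_0^2\le1,\qquad D_{j+1}=\min\{\gamma D_j,w_{j+1}^2\}\le\gamma w_j^2 .$$
Induction in (19) now yields $R_j\ge rD_j$ for $j<N$. Furthermore $\|\hat g_j\|/c_2\ge w_j\varepsilon_N/c_2\ge rD_j$. By (12),
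$$f(y_j)-f(y_{j+1})\ge c_0\,\varepsilon_N\,r\,w_jD_j .$$
Summing over $j<N$ proves (18). No true gradient in the run vanishes, by (7), so $\varepsilon_N\to0$ implies that the lower limit is zero.

(b) Suppose $\|\hat g_j\|\ge\varepsilon$ for $j<N$. Since $\|\hat e_j\|\le\|\hat g_j\|+G$, we have $t_j\ge\tau\varepsilon^2/(2\varepsilon+G)$. By (19),
$$R_j\ge r':=\min\{\Delta_0,\ \gamma_0\tau\varepsilon^2/(2\varepsilon+G)\}.$$
Then (12) gives $Nc_0\varepsilon\min\{r',\varepsilon/c_2\}\le F$, so $N=O(\varepsilon^{-3})$. The number $U$ of failures in these stages satisfies $r'\le\Delta_0\gamma_2^N\gamma_1^U$. Hence $U=O(N+\log(1/\varepsilon))$. □

For example, $\kappa_j=j^{\alpha}$ gives $\varepsilon_N=O(N^{-(1-3\alpha)/2})$ for $0<\alpha<1/3$, and $\varepsilon_N=O((\log N)^{-1/2})$ for $\alpha=1/3$.

## 4 Sharpness of the error conditions

First, (5) cannot be relaxed. Suppose $1-\xi_g\le\bar\eta$. On $H=\mathbb R$ take $f(x)=x^2/2$, $x_0=1$, $g_k=x_k/(1-\xi_g)$ and $B_k=0$. Take $\Delta_k=\frac12(1-\gamma_1)\gamma_1^k$ and $s_k=-\Delta_k$. Whichever steps are accepted, $x_k\ge1/2$ and $0<\mathrm{ared}_k<\bar\eta\,\mathrm{pred}_k$. The value
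$$\mathrm{cred}_k=\max\{\mathrm{ared}_k-\xi_{f,1}\mathrm{pred}_k,\ \mathrm{ared}_k/(1+\xi_{f,2})\}$$
satisfies (3) and gives $\rho_k<\eta_2$, so these radii obey step (c). Thus Theorem 3.2(a) fails, although $|e_k|=\xi_g|g_k|$.

In the rest of this section function values are exact, gradients are Galerkin gradients, and subproblems are solved exactly. Conditions (3), (4), (8) and (14) then hold whenever $\{B_k\}$ is bounded. An exact step satisfies
$$(B_k+\lambda I)s_k=-g_k,\qquad \lambda(\Delta_k-\|s_k\|)=0$$
for some $\lambda\ge0$ [14, Theorem 4.1]. We write $x=(x^{(1)},x^{(2)})\in\mathbb R^2$ and use the matrix
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},$$
whose eigenvalues are $1$ and $3$.

**Lemma 4.1.** Let $f$ be convex on $\mathbb R^2$ and let $B_k=A$. Suppose that $g_k=qd$ and $p:=\nabla f(x_k)=q(d+\kappa n)$, where $q>0$, $\kappa\ge0$, and $d,n$ are orthonormal. Put $a=\langle An,n\rangle\in[1,3]$ and $b=\langle Ad,n\rangle\in[-1,1]$. Then $s_k=-\sigma d+\nu n$ with $\sigma>0$, and

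$$\nu=\frac{b\sigma}{a+\lambda},\qquad-\langle p,s_k\rangle=q\sigma\Big(1-\frac{\kappa b}{a+\lambda}\Big),\qquad\frac q{3+\lambda}\le\|s_k\|\le\frac q{1+\lambda}. \tag{20}$$

If $b\ge1/2$, $\kappa\ge12$ and the iteration is successful, then

$$\Delta_k\le4q/\kappa,\qquad-\langle p,s_k\rangle\le q\|s_k\|. \tag{21}$$

**Proof.** We have $q\sigma=\langle(A+\lambda I)s_k,s_k\rangle>0$. The $n$-component of $(A+\lambda I)s_k=-qd$ gives the formula for $\nu$, and hence that for $\langle p,s_k\rangle$. The eigenvalues of $A$ give the bounds on $\|s_k\|$.

On a successful iteration, convexity gives $0<\mathrm{ared}_k\le-\langle p,s_k\rangle$. Therefore $\lambda>\kappa b-a\ge\kappa/4$, and so $\Delta_k=\|s_k\|\le4q/\kappa$. The second inequality of (21) follows from (20) because $b>0$. □

The next theorem matches (18) for every error sequence.

**Theorem 4.2.** Let $\{\kappa_j\}$, $\Delta_0>0$ and $F>0$ be given, and let $1\le N\le\infty$ satisfy $S_N<\infty$. Suppose the radius rule obeys (15) and takes $\Delta_{k+1}=\gamma\Delta_k$ whenever $\rho_k\ge\eta_2$. Then there are a convex $f$ on $\mathbb R^2$ with $L=1$, a point $x_0$ with $f(x_0)-\inf f=F$, and Galerkin gradients satisfying (6), such that Algorithm 1 with $B_k=A$ has
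$$\|\nabla f(y_j)\|^2=\frac{F}{13^3S_N+1/2}\qquad\text{for all }j<N.$$
If $\{\kappa_j\}$ is nondecreasing, this holds for every radius rule allowed by Algorithm 1.

**Proof.** Let $\varepsilon^2$ be the displayed value. Take
$$f(x)=\varepsilon x^{(1)}+\tfrac12\min\{x^{(1)},0\}^2,\qquad x_0=(13^3\varepsilon S_N,\,0).$$
Then $f(x_0)-\inf f=F$, and the gradient is $p=(\varepsilon,0)$ wherever $x^{(1)}\ge0$.

Suppose $j<N$ and $y_0,\dots,y_j$ lie in this half plane. If $\kappa_j<12$, supply the exact gradient. Otherwise supply the projection of $p$ on $d$, where
$$d=\frac{(1,\kappa_j)}{\sqrt{1+\kappa_j^2}},\qquad n=\frac{(\kappa_j,-1)}{\sqrt{1+\kappa_j^2}}.$$
In the latter case Lemma 4.1 applies with $\kappa=\kappa_j$, $q=\varepsilon/\sqrt{1+\kappa_j^2}$ and $b=(\kappa_j^2-1)/(\kappa_j^2+1)\ge1/2$. In both cases (6) holds, and
$$\|\hat s_j\|\le\varepsilon,\qquad-\langle p,\hat s_j\rangle\le\|\hat g_j\|\,\|\hat s_j\|\le13\,\varepsilon w_j\|\hat s_j\|.$$

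We claim that $\|\hat s_j\|\le13^2\varepsilon\gamma^{j-i}w_i^2$ for each $i\le j$. If $\kappa_i<12$, the right side exceeds $\varepsilon$. If $\kappa_i\ge12$, then (21) and the radius rule give
$$\|\hat s_j\|\le R_j\le\gamma^{j-i}R_i\le4\varepsilon\gamma^{j-i}/\kappa_i^2,$$
which proves the claim. Hence $\|\hat s_j\|\le13^2\varepsilon D_j$.

Stage $j$ therefore lowers $x^{(1)}$ by at most $13^3\varepsilon w_jD_j$. By the choice of $x_0$, the point $y_{j+1}$ lies in the half plane, and the induction continues. For nondecreasing $\kappa_j$ only the case $i=j$ of the claim is needed, and it does not involve the radius rule. □

As an illustration, take $\kappa_j=0$ for even $j$ and $\kappa_j=j$ for odd $j$. Then $D_j\le\gamma/j^2$ for $j\ge1$, so $S_\infty<\infty$. The algorithm can thus stall although every second gradient is exact. In this run $\limsup\|g_k\|>0$, so the lower limit in Theorem 3.2(a) cannot be replaced by a limit.

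**Theorem 4.3.** For every unbounded sequence $\{\kappa_j\}$ there is a run of Algorithm 1 on $\mathbb R^2$ that satisfies the hypotheses of Theorem 3.4(a) and has $\limsup\|\nabla f(x_k)\|\ge1$.

**Proof.** Choose an infinite set $J$ on which $\kappa_j\ge1$, with $\sum_{j\in J}1/\kappa_j<\infty$. Put $a_j=1/\kappa_j$ for $j\in J$ and $a_j=2^{-j}$ otherwise. Let $\phi'$ vanish on $(-\infty,-1]$, satisfy $\phi'(j)=-a_j$ for $j\ge0$, and be linear between consecutive integers. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. The function
$$f(u,v)=\phi(u)+\sin v\sum_{j\in J}\chi(u-j)$$
is bounded and has a Lipschitz gradient.

At $(j,0)$ the gradient is $(-a_j,1)$ if $j\in J$, and $(-a_j,0)$ otherwise. Supply the projection $(-a_j,0)$, which satisfies (6), and take $B_j=a_jI$. Start at the origin with $\Delta_0=1$, using any rule that obeys (15).

As long as $\Delta_j\ge1$, the exact step is $(1,0)$, with $\mathrm{pred}_j=a_j/2$ and $\mathrm{ared}_j=(a_j+a_{j+1})/2$. Hence $\rho_j\ge1$ and the radius does not decrease. It follows that $x_j=(j,0)$ for all $j$. □

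Lemma 3.3 and Theorems 3.2, 3.4, 4.2 and 4.3 together give the following classification.

**Corollary 4.4.** Fix $\{\kappa_j\}$ and the constants of Algorithm 1 and (15). Consider all problems and runs that satisfy the hypotheses of Theorem 3.4(a) for some values of $L,\beta,c_1,c_2,c_3$.

(a) All of them have $\lim\|\nabla f(x_k)\|=0$ if and only if $\sup_j\kappa_j<\infty$.

(b) All of them have $\liminf\|\nabla f(x_k)\|=0$ if and only if
$$\sum_{j=0}^\infty\frac1{1+\kappa_j}\,\min_{0\le i\le j}\frac{\gamma^{\,j-i}}{(1+\kappa_i)^2}=\infty .$$

In Theorem 4.2 the operator $B_k$ differs from the Hessian of $f$. The exponent $3$ persists when it is the exact Hessian.

**Theorem 4.5.** Let $f(x)=x^{(1)}+\frac12\langle Ax,x\rangle$, $x_0=0$ and $B_k=A$. Use any $\Delta_0>0$ and any radius rule of Algorithm 1 that obeys (15). Put $M=\lceil2/\gamma_0\rceil$ and $C=5(4\gamma_2)^M$. Let $1\le N\le\infty$, and let positive numbers $q_j$ satisfy
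$$q_{j+1}\ge q_j/2,\qquad\sum_{j<N}q_j^3\le(100C)^{-3}.$$
Then there are Galerkin gradients for which $\|\hat g_j\|=q_j$ and $0.97\le\|\nabla f(y_j)\|\le1.03$ for all $j<N$.

**Proof.** Note that $q_j\le Cq_j\le1/100$. We show by induction that $\|y_j\|\le1/100$, which gives the bounds on the gradient. Suppose this holds through stage $j<N$, and consider the stages $i\le j$.

*Choice of gradient.* The vector $p=\nabla f(y_i)$ is within $0.03$ of $(1,0)$. Two unit vectors $d$ satisfy $\langle p,d\rangle=q_i$. For each of them $p=q_i(d+\kappa n)$, where
$$0.9\le\kappa q_i\le1.1,\qquad n=(\cos\theta,\sin\theta),\qquad d=\pm(-\sin\theta,\cos\theta),\qquad|\theta|\le0.05 .$$
Each sign occurs once, and $b=\pm\cos2\theta$. We supply $\hat g_i=q_id$, choosing the plus sign if $y_i^{(2)}\ge0$ and the minus sign otherwise.

In a plus stage, (21) gives $R_i\le5q_i^2$. In a minus stage $\nu<0$, so $\mathrm{ared}-\mathrm{pred}=-q_i\kappa\nu>0$. The first trial step is then accepted, and the radius does not decrease.

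*Stages with a small radius.* Consider any stage with $R_i\le Cq_i^2$. By (20), $3+\lambda\ge q_i/R_i\ge100$. Hence
$$\|\hat s_i\|=R_i,\qquad1+\lambda\ge q_i/(2R_i),\qquad|\nu|\le\sigma/50 .$$
The second coordinate therefore changes by an amount between $R_i/2$ and $R_i$. It moves down in a plus stage and up in a minus stage. By convexity and (20),

$$0<f(y_i)-f(y_{i+1})\le q_iR_i+2.2R_i^2/q_i\le3C^2q_i^3. \tag{22}$$

*Every stage has a small radius.* Stage $0$ is a plus stage. After a plus stage $i$ we have $y_{i+1}^{(2)}\ge-R_i$. If stages $i+1,\dots,i+l$ are minus stages, with $l\le M$ and $i+l\le j$, then
$$\gamma_0R_i\le R_{i+l}\le\gamma_2^MR_i\le Cq_{i+l}^2 .$$
Each of them raises the second coordinate by at least $\gamma_0R_i/2$. So at most $M$ minus stages occur in succession, and $R_i\le Cq_i^2\le10^{-4}$ for all $i\le j$.

It follows that $|y_j^{(2)}|\le10^{-4}$, and (22) gives $|f(y_j)|\le10^{-4}$. Therefore
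$$|y_j^{(1)}|\le|f(y_j)|+\tfrac32\|y_j\|^2\le2.5\cdot10^{-4}.$$
Thus $\|y_{j+1}\|\le4.5\cdot10^{-4}$, which completes the induction. □

Take $q_j=c(j+1)^{-\alpha}$ with $1/3<\alpha\le1$ and $c$ small. Then Newton's trust region method stalls on this quadratic with relative errors $O(j^\alpha)$. Taking $q_j=\varepsilon$ instead shows that the order $\varepsilon^{-3}$ in Theorem 3.4(b) is attained, on one problem for all small $\varepsilon$.

## 5 Extensions To Theory

The proof of Theorem 4.2 exploits two weaknesses. The model curvature turns the step toward the unknown part of the gradient, and a radius depressed by one poor gradient is inherited by later stages. Both can be removed by familiar devices. Radii proportional to $\|g_k\|$ go back to Fan and Yuan [9], and recourse to a one-dimensional search after a failed step is used by Nocedal and Yuan [15].

**Algorithm 2.** Choose $\mu>0$ and make two changes to Algorithm 1.

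(i) At the start of each stage, replace $\Delta_k$ by $\max\{\Delta_k,\mu\|g_k\|\}$.

(ii) If step (b) gives $\rho_k<\eta_1$, replace $s_k$ by the Cauchy step and recompute $\rho_k$ before going on to (c).

These changes cost at most one more trial step per iteration and no additional gradient. They yield an analogue of Zoutendijk's estimate [19]. Put
$$W_N=\sum_{j<N}(1+\kappa_j)^{-2}.$$

**Theorem 5.1.** Let $f$ satisfy A.1–A.3. Let Algorithm 2 be run under (3)–(5), (8) and (15), with $\|B_k\|\le\beta\le c_2$. Put $\tau_2=\min\{\mu,\ 2\gamma_0m/(L+\beta),\ 1/c_2\}$. Then
$$\sum_j\|\hat g_j\|^2\le\frac F{c_0\tau_2},$$
and in particular $g_k\to0$. If (6) also holds, then

$$\varepsilon_N^2\le\frac F{c_0\tau_2W_N}. \tag{23}$$

**Proof.** The Cauchy step satisfies (8) and has $\delta_k=0$. By Lemma 3.1, an iteration can fail only if $\Delta_k>2m\|g_k\|/(L+\beta)$. Each stage is therefore finite, and change (i) and (15) give $R_j\ge\tau_2\|\hat g_j\|$. By (12),
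$$f(y_j)-f(y_{j+1})\ge c_0\tau_2\|\hat g_j\|^2 .$$
Summation proves the first claim, and (7) then gives (23). □

For $\mu=1/L$ and $\beta=c_2=L$, the bound (23) equals $LF/(c_0\gamma_0mW_N)$. We now show that this order is optimal whenever $W_N\ge1$.

A *deterministic method* requests function values and approximate gradients at points determined by the earlier answers. Its output counts as one more function request. The proof below uses a resisting oracle in the sense of Nemirovski and Yudin [13], and a chain modeled on that of Carmon, Duchi, Hinder and Sidford [5], who treat exact gradients. Arjevani et al. [1] slow progress along such a chain by random noise, and Vasin and Gasnikov [18] study lower bounds under relative error for convex problems. Here each link of the chain is the distance to a hidden vector, which is disclosed one component at a time.

**Theorem 5.2.** There is an absolute constant $c>0$ with the following property. Let $H$ be infinite dimensional, and let $L,F>0$ and $\kappa_0,\dots,\kappa_{N-1}\ge0$ be given. Consider a deterministic method that is allowed $N$ gradient requests and any finite budget of exact function values. There are a function $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le F$, and Galerkin answers satisfying (6), such that every requested point $x$ has

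$$\|\nabla f(x)\|^2\ge\frac{c\,LF}{1+W_N}. \tag{24}$$

**Proof.** *Blocks.* Put $\kappa_N=0$, and read $0^{-2}$ as $\infty$. Split $\{0,\dots,N\}$ into consecutive blocks $I_1,\dots,I_T$, ending each block as soon as its sum of $\kappa_j^{-2}$ exceeds $7/16$. If $j$ is not last in its block, put $a_j=1/\kappa_j$. For the last index of $I_t$, choose $a_j>0$ so that $\sum_{i\in I_t}a_i^2=1$. This last value is at least $3/4$.

Since $w_j^2\ge\frac14\min\{1,\kappa_j^{-2}\}$, every block other than $I_T$ contributes at least $7/64$ to $W_N$. Hence $T\le1+10W_N$.

*The function.* Fix smooth nonincreasing functions $\Psi,\Theta$ on $[0,\infty)$ such that

- $\Psi=1$ on $[0,\frac12]$ and $\Psi=0$ on $[\frac34,\infty)$;
- $\Theta=2$ on $[0,\frac14]$, $\Theta'=-1$ on $[\frac12,2]$, and $\Theta=0$ on $[3,\infty)$.

For $z=(z_0,\dots,z_N)$ let $r_0=0$ and $r_t=\big(\sum_{i\in I_t}(z_i-a_i)^2\big)^{1/2}$. Define
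$$\Phi(z)=\sum_{t=1}^T\Big[\tfrac12(r_t-1)_+^2-\Psi(r_{t-1})\Theta(r_t)\Big].$$
Then $\Phi(0)\le0$ and $\Phi\ge-2T$.

The first term in each bracket is half the squared distance to a ball in block $t$, so its gradient is $1$-Lipschitz. The second term is smooth, with a Hessian bounded independently of the block dimensions, because $\Psi$ and $\Theta$ are constant near zero and vanish for large arguments. Each block occurs in at most two such products. Hence $\nabla\Phi$ is Lipschitz with an absolute constant $\ell$.

For $i\in I_t$ and $r_t>0$ we have $\partial_i\Phi=\lambda_t(z_i-a_i)/r_t$, where
$$\lambda_t=(r_t-1)_+-\Psi(r_{t-1})\Theta'(r_t)-\Psi'(r_t)\Theta(r_{t+1}).$$
The last term is absent for $t=T$. All three contributions to $\lambda_t$ are nonnegative.

*The gradient is large when $z_N=0$.* In this case $r_T\ge3/4$. Let $t$ be the first index with $r_t>1/2$. Then $\Psi(r_{t-1})=1$, so
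$$\|\nabla\Phi(z)\|\ge\lambda_t\ge(r_t-1)_+-\Theta'(r_t)\ge1. \tag{25}$$

*Truncation satisfies (6).* Let $j<N$ belong to $I_t$, and suppose $z_i=0$ for all $i\ge j$. Then $r_t\ge3/4$ and $r_u=1$ for $u>t$, so $\lambda_u=0$ for $u>t$. For $i\in I_t$ with $i\ge j$ we have $\partial_i\Phi=-\lambda_ta_i/r_t$.

Let $g$ be the projection of $\nabla\Phi(z)$ on the coordinates $0,\dots,j$. If $j$ is last in its block, then $g=\nabla\Phi(z)$. Otherwise
$$\|g-\nabla\Phi(z)\|\le\lambda_t/r_t=\kappa_j|\partial_j\Phi(z)|\le\kappa_j\|g\|.$$

*The oracle.* Put $h^2=\ell F/(2LT)$. For orthonormal $d_0,\dots,d_N\in H$, let
$$f(x)=\frac{Lh^2}{\ell}\,\Phi\Big(\frac{\langle d_0,x\rangle}h,\dots,\frac{\langle d_N,x\rangle}h\Big).$$
This function has an $L$-Lipschitz gradient, and $f(0)-\inf f\le F$.

We choose the vectors $d_j$ during the run. At gradient request $j$, take $d_j$ orthogonal to its predecessors and to all points requested so far, including the current one. Return the projection of the gradient on $\mathrm{span}\{d_0,\dots,d_j\}$. In every answer, set to zero the coordinates along vectors not yet chosen. When the method stops, complete the orthonormal system with vectors orthogonal to all requested points.

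The coordinates that were set to zero are then in fact zero, so all answers agree with the final $f$. The truncation estimate shows that they satisfy (6). Every requested point is orthogonal to $d_N$, so (25) gives
$$\|\nabla f(x)\|^2\ge\frac{L^2h^2}{\ell^2}=\frac{LF}{2\ell T}.$$
This proves (24) with $c=1/(20\ell)$. □

Thus, under (4) and (6) in infinite dimensions, a deterministic method can have a worst-case gradient bound that tends to zero with $N$ if and only if $\sum(1+\kappa_j)^{-2}=\infty$. For a constant error level $\kappa$, fixed $L$ and $F$, and small $\varepsilon$, the optimal number of gradient evaluations needed to reach $\|\nabla f\|\le\varepsilon$ has order $(1+\kappa)^2\varepsilon^{-2}$. By Theorems 3.4 and 4.2, the worst case for Algorithm 1 under (14) and (15) has order $(1+\kappa)^3\varepsilon^{-2}$.

## 6 Summary

For an objective that is bounded below and has a Lipschitz gradient, only the component of the gradient error along the computed gradient has to meet a fixed numerical threshold. That threshold is (5), and it cannot be relaxed. Under Carter's step assumptions, any bounded relative error then gives $\nabla f(x_k)\to0$, and no unbounded sequence of error bounds guarantees this.

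Under the additional assumptions (14) and (15), convergence of a subsequence is guaranteed exactly when the series in (17) diverges, and the worst-case rate has order $S_N^{-1/2}$. For nondecreasing error bounds the series is $\sum(1+\kappa_j)^{-3}$. The exponent does not improve with exact Hessians.

Algorithm 2 gives $g_k\to0$ with (4) as the only gradient condition. Under (6) it attains the rate $W_N^{-1/2}$ for the true gradients, which is optimal in order among deterministic methods in infinite dimensions. Constraints and randomized methods are not covered by these results.
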